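\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,mathtools,amssymb,float,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dx}{\mathsf{D}_x}
\newcommand{\Dv}{\mathsf{D}_v}
\newcommand{\B}{\mathsf{B}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tr}{\tau_{\mathrm{rand}}}
\newcommand{\td}{\tau_{\mathrm{damp}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{On the Gap between Partial Refreshment and Randomized\\ Integration Time in Ideal Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

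\begin{document}
\maketitle

\begin{abstract}
Partial velocity refreshment and randomized integration time accelerate ideal Hamiltonian Monte Carlo equally well on log-concave targets. We determine how far apart they can be on an arbitrary smooth target. Their optimally tuned relaxation times satisfy the dimension-free inequality $\tr\lesssim\td^{3/2}$, and the exponent is sharp. On a hierarchical model of polynomial dimension, partial refreshment relaxes in time $\sqrt\kappa$, while fully refreshed HMC needs $\kappa^{3/4}$, up to logarithms, for every law of the integration time. In the opposite direction, the classical bound $\td\lesssim\tr^2$ is also sharp up to logarithms.
\end{abstract}

\section{Introduction}
Ideal Hamiltonian Monte Carlo (HMC) \cite{duane,neal} samples from a density proportional to $e^{-f}$ on $\R^d$ by solving
\begin{equation}\label{eq:ham}
dx_t=v_t\,dt,\qquad dv_t=-\nabla f(x_t)\,dt
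\end{equation}
exactly and randomizing the velocity from time to time. Both operations preserve $\pi\propto e^{-\mathcal H}$, where $\mathcal H(x,v)=f(x)+\frac12|v|^2$. If the velocity is forgotten too quickly, the position performs a random walk. There are two classical remedies. One runs long trajectories of random length and redraws the whole velocity between them \cite{mackenzie,rhmc}. The other keeps the trajectories short and redraws only a small part of the velocity \cite{horowitz}. Its continuous limit is the underdamped Langevin dynamics.

Jiang \cite{jiang} showed that the two remedies give the same $\sqrt\kappa$ speedup on quadratic potentials. That paper attributes the agreement to their having the same \emph{dissipation}, the rate at which momentum is lost, and asks how far this principle extends. The agreement is now known for log-concave targets. This leaves the question of whether the choice between the two mechanisms ever matters, once each is optimally tuned.

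We answer this question for all smooth potentials. Suppose that $\|\nabla^2f\|_{\rm op}\le L$ and that the target has Poincar\'e constant $1/\mu$, and put $\kappa=L/\mu$. Let $\tr$ and $\td$ be the best $L^2$ relaxation times of the two mechanisms, in units of $1/\sqrt L$. Both lie between $\sqrt\kappa$ and $\kappa$ up to constants, so each is at most the square of the other. We show that
\[
\td^{1/2}\ \lesssim\ \tr\ \lesssim\ \td^{3/2}
\]
for every target in every dimension, and that neither exponent can be improved. The right inequality is Theorem~\ref{thm:compare}. Table~\ref{tab} lists the examples.

\begin{table}[H]\centering
\begin{tabular}{llcc}\toprule
Target & Dimension & $\td$ & $\tr$\\\midrule
Log-concave (known) & any & $\kappa^{1/2}$ & $\kappa^{1/2}$\\
Theorem~\ref{thm:damp} & polynomial in $\kappa$ & $\kappa^{1/2}$ & $\kappa^{3/4}$\\
Theorem~\ref{thm:rand}(a) & polynomial in $\kappa$ & $\ge\kappa^{5/6}$ & $\kappa^{1/2}$\\
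Theorem~\ref{thm:rand}(b) & at least exponential in $\kappa$ & $\kappa$ & $\kappa^{1/2}$\\\bottomrule
\end{tabular}
\caption{Optimally tuned relaxation times, up to logarithms of $\kappa$.}\label{tab}
\end{table}

The examples are hierarchical models, with one Gaussian hyperparameter and many conditionally independent latent variables. Each latent variable nearly conserves its own energy along \eqref{eq:ham}, and these conserved quantities can hold the hyperparameter in place. A full refreshment releases it, but also erases its momentum. Small refreshments act differently: they scramble a rapidly oscillating function of the energy long before they erase the momentum. If only such functions hold the hyperparameter, partial refreshment wins. If such functions are what keeps it moving, partial refreshment loses.

\subsection{Related Work}
The two mechanisms are compared on Gaussians in \cite{kennedy,gouraud,jiang}. For strongly convex potentials, \cite{malt} obtains contraction rates that improve by a bounded factor as refreshments become smaller and more frequent. For log-concave targets, the accelerated $L^2$ rates are due to \cite{clw,luwang}, with a matching lower bound in \cite{lifts}. Entropy versions appear in \cite{lu,mw,mitra}. The bounds of \cite{clw,luwang} also allow negative curvature, and they are of the same order for both mechanisms. We know of no earlier polynomial separation between the two, and of no general comparison better than the square. Reaction-rate theory does distinguish weak from strong collisions by a factor proportional to the barrier height \cite{hanggi}. That factor is logarithmic in the escape time, and Theorem~\ref{thm:rand}(b) amplifies it.

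Several of our tools are borrowed. Lemma~\ref{lem:dms} is a resolvent form of the hypocoercive estimates in \cite{dms,clw}. The telescoping in Proposition~\ref{prop:schedule} resembles the quantum union bound \cite{gao}, and the mollification in Theorem~\ref{thm:compare} follows the commutator idea of \cite{diperna}. The examples draw on heat bath models \cite{zwanzig}, Mazur's use of conserved quantities \cite{mazur}, and the variational treatment of separatrix layers \cite{fp}. The slowness of HMC on hierarchical models is discussed in \cite{bg}.

\section{General Smooth Potentials}
Throughout, $f\in C^\infty(\R^d)$ and $\|\nabla^2f\|_{\rm op}\le L$. No convexity is assumed. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

\subsection{Relaxation Time}
Both mechanisms are cases of the following process.
\begin{algorithm}[H]
\caption{Ideal HMC with clock rate $\nu$ and persistence $\eta$}\label{alg}
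\begin{algorithmic}
\Require Initial state $(x,v)$, rate $\nu>0$, persistence $\eta\in[0,1)$
\Loop
\State Follow \eqref{eq:ham} for an independent exponential time of mean $1/\nu$
\State Draw $z\sim\mathcal N(0,I_d)$ and set $v\gets\eta v+\sqrt{1-\eta^2}\,z$
\EndLoop
\end{algorithmic}
\end{algorithm}

We work in complex $L^2(\pi)$, and $L^2_0$ is the subspace of mean zero. The flow $\Phi_t$ of \eqref{eq:ham} gives a unitary group $U_tu=u\circ\Phi_t$ with generator $A=v\cdot\nabla_x-\nabla f\cdot\nabla_v$. Let $\Pi$ average over the velocity, and put
\[
u^\perp=u-\Pi u,\qquad \Dx=\nabla_x^*\nabla_x,\qquad \Dv=\nabla_v^*\nabla_v,\qquad \B=\Dx(1+\Dx)^{-1}.
\]
We assume that $\Dx$ has a spectral gap $\mu>0$. The operator $\Dv$ commutes with $\Dx$ and equals $n$ on Hermite polynomials of degree $n$ in $v$.

Algorithm~\ref{alg} has generator $A-S$, where $S=S(\Dv)$, $S(0)=0$ and $S(n)=\nu(1-\eta^n)$ for $n\ge1$. Langevin dynamics with friction $\gamma$ has $S(n)=\gamma n$. In both cases we call $\gamma=S(1)$ the dissipation. It is within a factor $2$ of the quantity $\nu(1-\eta^2)$ used in \cite{jiang}, and $\gamma\le S(n)\le\gamma n$ for $n\geq1$. Define
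\[
\trel(S)=\inf\{t:\|e^{t(A-S)}\|_{L^2_0\to L^2_0}\le1/2\}.
\]
\emph{Randomized HMC} (RHMC) is Algorithm~\ref{alg} with $\eta=0$ and any $\nu$. A \emph{damped sampler} is either Algorithm~\ref{alg} with $\nu\ge\sqrt L$ and any $\eta$, or Langevin dynamics with any friction. Set
\[
\tr=\sqrt L\inf_{\text{RHMC}}\trel(S),\qquad \td=\sqrt L\inf_{\text{damped}}\trel(S).
\]
These quantities are unchanged by rescaling $x$, so we always take $L\ge1$. Since $\eta^n\le(1+n(1-\eta))^{-1}$, every damped sampler then satisfies
\begin{equation}\label{eq:S}
S(n)\ge\frac{\gamma n}{1+\gamma n},\qquad\text{that is,}\qquad \frac1{S(n)}\le1+\frac1{\gamma n}\quad(n\ge1).
\end{equation}

The space $\mathcal C=C_c^\infty(\R^{2d})+\mathbb C$ is a core for $A$ and for $A-S$; see \cite[Section 5.2]{hn} for the Langevin case. For real $s$, integration by parts on this core gives
\begin{equation}\label{eq:diss}
\|S^{1/2}u\|^2\le\|u\|\,\|(A-is-S)u\|,
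\end{equation}
which extends to the whole domain. Let $\Psi$ be the infimum of $\|(A-is-S)u\|$ over $s\in\R$ and unit vectors $u\in\mathcal C\cap L^2_0$. Wei's theorem for contraction semigroups on Hilbert spaces \cite[Theorem 1.3]{wei} states that $\|e^{t(A-S)}\|_{L_0^2\to L_0^2}\le e^{\pi/2-t\Psi}$. Conversely, integrating the semigroup bounds the resolvent. Thus
\begin{equation}\label{eq:wei}
\trel\le3/\Psi,\qquad\|(A-is-S)^{-1}\|_{L_0^2\to L_0^2}\le2\trel.
\end{equation}

\begin{lemma}\label{lem:flow}
Let $a\ge1$ and $b>0$. Suppose that
\begin{equation}\label{eq:flow}
\|u\|\le a\|u^\perp\|+b\|(A-is)u\|\qquad\text{for all }s\in\R,\ u\in\mathcal C\cap L^2_0.
\end{equation}
Then RHMC with $\nu=a/b$ has $\trel\le18ab$.
\end{lemma}
\begin{proof}
Let $r=(A-is)u-\nu u^\perp$. By \eqref{eq:flow} and \eqref{eq:diss},
\[
\|u\|\le2a\|u^\perp\|+b\|r\|\le2\sqrt{ab\|u\|\|r\|}+b\|r\|\le\tfrac12\|u\|+3ab\|r\|.
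\]
Now apply \eqref{eq:wei}.
\end{proof}

\begin{lemma}\label{lem:dms}
Let $u\in\mathcal C$ and $r=(A-is-S)u$, where $S=0$ is allowed. Then
\[
\|\B^{1/2}\Pi u\|\le(3\sqrt L+\gamma)\|u^\perp\|+\|r\|.
\]
\end{lemma}
\begin{proof}
Put $\phi=(1+s^2+\Dx)^{-1}\Pi u$ and $\psi=v\cdot\nabla\phi-is\phi$. Then $S\psi=\gamma v\cdot\nabla\phi$ and
\[
(A-is)\psi=-(s^2+\Dx)\phi+(vv^\top-I):\nabla^2\phi-2is\,v\cdot\nabla\phi.
\]
Let $J^2=\langle(s^2+\Dx)\phi,\Pi u\rangle$. The spectral theorem gives $\|\B^{1/2}\Pi u\|\le J$, $\|\nabla\phi\|\le\|\psi\|\le J$ and $2|s|\|\nabla\phi\|\le J$. Bochner's inequality gives
\[
\|(vv^\top-I):\nabla^2\phi\|^2=2\|\nabla^2\phi\|^2\le2\|\Dx\phi\|^2+2L\|\nabla\phi\|^2\le2LJ^2.
\]
It holds on the domain of $\Dx$ because $C_c^\infty$ is a core \cite{bgl}. The projection $\Pi$ annihilates $S\psi$ and the last two terms of $(A-is)\psi$. Hence the identity $\langle(A-is+S)\psi,u\rangle=-\langle\psi,r\rangle$ yields $J^2\le J\big((\sqrt{2L}+1+\gamma)\|u^\perp\|+\|r\|\big)$.
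\end{proof}

\begin{lemma}\label{lem:test}
Let $g\in L^2_0$ be even in $v$ and lie in the domains of $A$ and $S^{1/2}$. Then
\[
\trel(S)\ge\frac{\|g\|^2}{4\mathcal E(g)},\qquad\text{where}\quad\mathcal E(g)=\|S^{1/2}g\|^2+\|S^{-1/2}Ag\|^2.
\]
In particular,
\begin{equation}\label{eq:trivial}
\trel(S)\ge\max\Big\{\frac{\gamma}{4\mu},\frac1{8\gamma}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
The function $Ag$ is odd in $v$, so $S^{-1/2}Ag$ is defined. Assume $\trel<\infty$ and solve $(S-A)u=g$. By \eqref{eq:diss} and \eqref{eq:wei}, $\|S^{1/2}u\|^2\le2\trel\|g\|^2$. The first claim follows from
\[
\|g\|^2=\langle S^{1/2}u,S^{1/2}g\rangle+\langle u,Ag\rangle\le\|S^{1/2}u\|\sqrt{2\mathcal E(g)}.
\]
If $g$ depends only on $x$, then $\mathcal E(g)=\|\nabla g\|^2/\gamma$. If $g=\mathcal H-\E\mathcal H$, then $\mathcal E(g)\le S(2)\|g\|^2\le2\gamma\|g\|^2$. These two choices give \eqref{eq:trivial}.
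\end{proof}

The lemmas recover the known bounds
\begin{equation}\label{eq:known}
\sqrt\kappa\lesssim\tr,\td\lesssim\kappa.
\end{equation}
Indeed, take $L=1$, so that $\kappa\ge\operatorname{Var}(x_1)\ge1$ by the Cram\'er--Rao inequality. Then \eqref{eq:trivial} gives $\trel(S)\gtrsim\sqrt\kappa$ for every $S$. Lemma~\ref{lem:dms} gives \eqref{eq:flow} with $a=b=6\sqrt\kappa$, and the resulting sampler $(\nu,\eta)=(1,0)$ belongs to both families.

\subsection{Arbitrary Refreshment Schedules}
We first compare RHMC with a much larger class of samplers. Call a Markov operator $O$ on $L^2(\pi)$ a \emph{refreshment} if it changes only the velocity, is self-adjoint, and satisfies $0\preceq O\preceq I$. By Mehler's formula, this includes
\[
v\gets D(x)v+(I-D(x)^2)^{1/2}z
\]
for any symmetric matrix field $0\preceq D(x)\preceq I$. It therefore covers the coordinate-wise and curvature-dependent updates proposed in \cite{jiang}.

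\begin{proposition}[Any schedule against RHMC]\label{prop:schedule}
Suppose that a sampler follows \eqref{eq:ham} for a fixed total time $T$, interrupted by $K$ refreshments. Their number, times and kernels may be random, but are drawn independently of the state. If the transition operator has norm at most $1/2$ on $L^2_0$, then RHMC with a suitable rate has $\trel\le72\,T\sqrt{\E K}$.
\end{proposition}
\begin{proof}
Fix $s\in\R$, $u\in\mathcal C\cap L_0^2$ and a realization of the schedule, with transition operator $Q$. Write $e^{-isT}Q=C_1\cdots C_m$, where each factor is a refreshment or has the form $e^{-ist}U_t$. For a unit vector $\psi_0$, put $\psi_j=C_j^*\psi_{j-1}$. Then
\[
\langle\psi_0,e^{-isT}Qu-u\rangle=\sum_j\langle\psi_{j-1},(C_j-I)u\rangle.
\]
The flow factors contribute at most $T\|(A-is)u\|$ in total. A refreshment fixes $\Pi u$, so it contributes $\langle\psi_j-\psi_{j-1},u^\perp\rangle$. Since $(I-O)^2\preceq I-O^2$, it also satisfies
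\[
\|\psi_j-\psi_{j-1}\|^2\le\|\psi_{j-1}\|^2-\|\psi_j\|^2.
\]
These differences sum to at most $1$, so the refreshments contribute at most $\sqrt K\|u^\perp\|$. Averaging over the schedule gives
\[
\tfrac12\|u\|\le\|e^{-isT}(\E Q)u-u\|\le\sqrt{\E K}\,\|u^\perp\|+T\|(A-is)u\|.
\]
Finally, $\frac12\ge\|\E Q\|\ge1-2\,\mathbb P(K\ge1)$, so $2\sqrt{\E K}\ge1$ and Lemma~\ref{lem:flow} applies.
\end{proof}

With one refreshment per time $1/\sqrt L$, this already gives the exponent $3/2$.

\subsection{Frequent Refreshment and the Langevin Limit}
Proposition~\ref{prop:schedule} deteriorates as $\nu\to\infty$. To remove this dependence, we mollify in phase space at scale $\sqrt\gamma$.

\begin{theorem}[Comparison for every target]\label{thm:compare}
For Algorithm~\ref{alg} with any $(\nu,\eta)$, and for Langevin dynamics with any friction,
\[
\tr\lesssim\big(\sqrt L\,\trel(S)\big)^{3/2}.
\]
In particular, $\tr\lesssim\td^{3/2}$.
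\end{theorem}
\begin{proof}
Take $L=1$ and write $\tau=\trel(S)\gtrsim1$, which we may assume finite. If $\nu\le1$, use Proposition~\ref{prop:schedule}. If $\gamma\ge1$, then \eqref{eq:trivial} and \eqref{eq:known} give $\tr\lesssim\kappa\lesssim\tau$. We may therefore assume \eqref{eq:S} and $\gamma\le1$.

Put $R=(1+\gamma\Dx+\gamma\Dv)^{-1}$. We claim that for $\psi,u\in\mathcal C$,
\begin{equation}\label{eq:comm}
\langle A\psi,Ru\rangle+\langle\psi,RAu\rangle=-\gamma\,\mathcal Q(R\psi,Ru),
\end{equation}
where
\[
\mathcal Q(a,b)=\langle\nabla_va,(I-\nabla^2f)\nabla_xb\rangle+\langle\nabla_xa,(I-\nabla^2f)\nabla_vb\rangle.
\]
To see this, consider the following forms on $H^1(\pi)$, with $\nabla$ the full gradient:
\[
\mathcal K_t(a,b)=\langle\nabla U_ta,\nabla U_tb\rangle=\langle\nabla a,J_tJ_t^\top\nabla b\rangle,\qquad J_t=(D\Phi_t)\circ\Phi_{-t}.
\]
The Hessian bound gives $J_tJ_t^\top=I+O(t)$ uniformly. By dominated convergence, $(\mathcal K_t-\mathcal K_0)(a,b)/t\to\mathcal Q(a,b)$. For $R_t=U_{-t}RU_t$, the resolvent identity reads
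\[
\langle\psi,(R_t-R)u\rangle=-\gamma(\mathcal K_t-\mathcal K_0)(R_t\psi,Ru),
\]
and $R_t\psi\to R\psi$ in $H^1(\pi)$ because the forms converge in norm. Dividing by $t$ proves \eqref{eq:comm}.

Now fix $s\in\R$ and $u\in\mathcal C\cap L^2_0$. Put $r=(A-is)u$ and $\delta=\|u^\perp\|+\|r\|$. Lemma~\ref{lem:dms} gives $\|\B^{1/2}u\|\lesssim\delta$. Take $\psi\in\mathcal C\cap L^2_0$ such that $\varphi=(A-is-S)\psi$ has norm one. By \eqref{eq:diss}, \eqref{eq:wei} and Lemma~\ref{lem:dms},
\begin{equation}\label{eq:psi}
\|\psi\|\le2\tau,\qquad\|S^{1/2}\psi\|\le\sqrt{2\tau},\qquad\sqrt\gamma\,\|\B^{1/2}\Pi\psi\|\le4\|S^{1/2}\psi\|+1\lesssim\sqrt\tau.
\end{equation}
Identity \eqref{eq:comm} gives
\[
\langle\varphi,Ru\rangle=-\langle\psi,Rr\rangle-\langle S\psi,Ru\rangle-\gamma\,\mathcal Q(R\psi,Ru).
\]
The first term is at most $2\tau\|r\|$ in absolute value. The second is at most $\sqrt{2\tau}\|u^\perp\|$, since $SR^2\preceq I$.

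For the first half of $\gamma\mathcal Q$, use $\gamma\Dv R^2\preceq S$ and $\gamma\Dx R^2\preceq\B$. They bound it by $2\|S^{1/2}\psi\|\|\B^{1/2}u\|\lesssim\sqrt\tau\,\delta$. For the second half, note that $\Dv$ commutes with $\nabla^2f(x)$ and that $\|(1+\Dv)^{-1/2}\nabla_vb\|=\|b^\perp\|$. This bounds it by
\[
2\gamma\,\|(1+\Dv)^{1/2}\Dx^{1/2}R\psi\|\,\|u^\perp\|.
\]
The operator $\gamma^2(1+\Dv)\Dx R^2$ is at most $\gamma\B$ on the range of $\Pi$. By \eqref{eq:S}, it is at most $2S$ on the kernel of $\Pi$. So this term is also $\lesssim\sqrt\tau\,\delta$, by \eqref{eq:psi}.

The vectors $\varphi$ are dense in the unit sphere of $L^2_0$, hence $\|Ru\|\lesssim\sqrt\tau\,\delta+\tau\|r\|$. Moreover, $\|u-Ru\|\le\|u^\perp\|+\|\B^{1/2}\Pi u\|\lesssim\delta$. Thus \eqref{eq:flow} holds with $a\asymp\sqrt\tau$ and $b\asymp\tau$, and Lemma~\ref{lem:flow} finishes the proof.
\end{proof}

\section{Hierarchical Potentials}
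We now show that both exponents are attained. In this section $N$ is a large integer. Constants may depend on fixed profile functions, but not on $N$ or on any dimension.

\subsection{A Hyperparameter in a Bath}
Let $0<\ell\le1$. Let $V,F$ be smooth functions on $\R^n$ such that $e^{-V}$ has Poincar\'e constant $\lesssim1$ and
\begin{equation}\label{eq:bath}
\|\nabla^2V\|_{\rm op}\lesssim1,\qquad|F|\lesssim\ell,\qquad|\nabla F|\lesssim1,\qquad\|\nabla^2F\|_{\rm op}\lesssim1/\ell.
\end{equation}
For $|\theta|\le\ell$, let $\pi_\theta(q,p)\propto e^{-V(q)+\theta F(q)-|p|^2/2}$, with expectation $\E_\theta$. Its Liouville operator is $A_\theta=A_0+\theta\nabla F\cdot\nabla_p$, where $A_0=p\cdot\nabla_q-\nabla V\cdot\nabla_p$. We have $\pi_\theta\asymp\pi_0$ pointwise, and we write $\|\cdot\|_0$ for the norm of $L^2(\pi_0)$.

The target is the law of $x=(y,q_1,\dots,q_M)$, where
\[
y\sim\mathcal N(0,N^2),\qquad q_j\mid y\ \text{ i.i.d.\ with density}\propto e^{-V+\theta(y)F},\qquad\theta(y)=\ell\sin\frac{y}{\ell\sqrt M}.
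\]
With $\Lambda(\theta)=\log\E_0e^{\theta F}$, its potential is
\begin{equation}\label{eq:model}
f(x)=\frac{y^2}{2N^2}+\sum_{j=1}^M\big[V(q_j)-\theta(y)F(q_j)+\Lambda(\theta(y))\big].
\end{equation}
We have $|\theta|\le\min\{\ell,|y|/\sqrt M\}$, $|\theta'|\le M^{-1/2}$ and $|\theta''|\le(\ell M)^{-1}$, while $|\Lambda'|\lesssim\ell$ and $\Lambda''\lesssim1$. By \eqref{eq:bath}, the $yy$, $yq$ and $qq$ blocks of $\nabla^2f$ all have bounded operator norm. So we can take $1\le L\lesssim1$. Testing the Poincar\'e inequality on $y$ gives $\mu\le N^{-2}$. By \eqref{eq:known}, $\kappa\asymp N^2$ as soon as $\tr\lesssim N$ or $\td\lesssim N$.

Write $v=(w,p_1,\dots,p_M)$. A subscript $j$ on a function means evaluation at $(q_j,p_j)$. The first lemma builds a nearly conserved momentum, which keeps $y$ moving.

\begin{lemma}[Conserved momentum]\label{lem:fast}
Suppose that $F-A_0\chi=\nabla_p^*Y+h$ for smooth $\chi,Y,h$, where $\chi$ is odd in $p$, $\|\chi\|_0\lesssim1$ and $\|h\|_0\lesssim1/N$. Let $M\ge N^4\|\nabla_p\chi\|_0^2+N^2\ell^{-2}$. Then $\trel(S)\lesssim N$ in each of the following cases.
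\begin{enumerate}
\item[(i)] $Y=0$, and $S$ is RHMC with $\nu=1/N$.
\item[(ii)] $\|\nabla_p\chi\|_0\lesssim1$, $\|Y\|_0\lesssim N^{-1}$, $\|\nabla_p^*Y\|_0\lesssim N^{-1/2}$, and $S$ is a damped sampler with $\gamma=1/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $P=w-\theta'(y)\sum_j\chi_j$. Then $AP=-y/N^2+G+Z$, where
\[
G=\theta'\sum_j(\nabla_p^*Y)_j,\qquad Z=\theta'\sum_j\big(h-\theta\nabla F\cdot\nabla_p\chi-\Lambda'(\theta)\big)_j-\theta''w\sum_j\chi_j.
\]
Given $y$, each sum has independent terms. They are centered, because $\E_\theta F=\Lambda'(\theta)$ and $\E_\theta\chi=\E_\theta A_\theta\chi=\E_\theta\nabla_p^*Y=0$. Consequently
\begin{equation}\label{eq:Z}
\E[Z^2\mid y]\lesssim N^{-2}+y^2N^{-4},\qquad\E[Pw\mid y]=1,\qquad\E[P^2(1+w^2)\mid y]\lesssim1.
\end{equation}

Let $u\in\mathcal C\cap L^2_0$, $r=(A-is-S)u$ and $\bar u=\E[u\mid y]$. The law of $(q_j)_j$ given $y$ has Poincar\'e constant $\lesssim1$, by bounded perturbation and tensorization \cite{bgl}. Splitting the spectrum of $\Dx$ at $1$ therefore gives $\|\Pi u-\bar u\|\lesssim\|\B^{1/2}\Pi u\|$. By Lemma~\ref{lem:dms},
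\begin{equation}\label{eq:fastpart}
\|u-\bar u\|\lesssim\|u^\perp\|+\|r\|\le\sqrt N\|S^{1/2}u\|+\|r\|.
\end{equation}

To control $\bar u$, let $\phi(y)$ be the mean-zero solution in $L^2$ of $s^2\phi-\phi''+N^{-2}y\phi'=\bar u$. This Ornstein--Uhlenbeck operator has gap $N^{-2}$, and the Hermite expansion gives
\[
\|\phi''\|+|s|\|\phi'\|+N^{-2}\|y\phi'\|\lesssim\|\bar u\|,\qquad\|\phi'\|+|s|\|\phi\|\lesssim N\|\bar u\|.
\]
For $\psi=P\phi'-is\phi$ we compute
\[
(A-is)\psi=-\bar u+G\phi'+W,\qquad W=(Pw-1)\phi''+Z\phi'-is(P+w)\phi'.
\]
Here $\E[W\mid y]=0$, and \eqref{eq:Z} gives $\|W\|\lesssim\|\bar u\|$ and $\|\psi\|\lesssim N\|\bar u\|$. Also $\|S^{1/2}\psi\|\lesssim\sqrt N\|\bar u\|$, using $S\preceq I/N$ in case (i) and $S\preceq\Dv/N$ in case (ii).

In case (i), $G=0$. In case (ii), we use \eqref{eq:S} and the fact that $\Dv^{-1/2}\nabla_v^*$ is a contraction:
\[
\|S^{-1/2}G\phi'\|^2\lesssim\big(\|\nabla_p^*Y\|_0^2+N\|Y\|_0^2\big)\|\phi'\|^2\lesssim N\|\bar u\|^2.
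\]
Insert these bounds in $\langle(A-is)\psi,u\rangle=-\langle\psi,r\rangle-\langle S^{1/2}\psi,S^{1/2}u\rangle$ to get
\[
\|\bar u\|\lesssim\|u-\bar u\|+\sqrt N\|S^{1/2}u\|+N\|r\|.
\]
With \eqref{eq:fastpart} and \eqref{eq:diss}, this gives $\|u\|\lesssim\sqrt{N\|u\|\|r\|}+N\|r\|$. Hence $\|u\|\lesssim N\|r\|$, and \eqref{eq:wei} applies.
\end{proof}

The second lemma builds a nearly conserved position, which holds $y$ in place.

\begin{lemma}[Conserved position]\label{lem:slow}
Let $b(q,p)$ be smooth and even in $p$, with $b,\nabla_pb,A_0b$ bounded and $\Cov_{\pi_0}(F,b)=1$. Put $k=M^{-1/2}\sum_j(b_j-\E_{\theta(y)}b)$ and $g=y+k$. Then $\|g\|\ge N$, $\|k\|\lesssim\|b\|_0$, and
\begin{equation}\label{eq:eps}
Ag=M^{-1/2}\sum_j(A_0b)_j+\varepsilon,\qquad\|\varepsilon\|\lesssim\frac N{\sqrt M}\big(\ell^{-1}+\|b\|_0+\|\nabla_pb\|_0\big).
\end{equation}
If moreover $A_0b=\nabla_p^*X$, then for every damped sampler
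\begin{equation}\label{eq:Eg}
\mathcal E(g)\lesssim\gamma\|\nabla_pb\|_0^2+\|A_0b\|_0^2+\gamma^{-1}\|X\|_0^2+\gamma^{-1}\|\varepsilon\|^2.
\end{equation}
\end{lemma}
\begin{proof}
The bounds on $g$ and $k$ follow from conditional independence and centering. Since $\partial_\theta\E_\theta b=\Cov_{\pi_\theta}(F,b)$,
\[
\varepsilon=w\big(1-\sqrt M\theta'\Cov_{\pi_\theta}(F,b)\big)+\theta M^{-1/2}\sum_j(\nabla F\cdot\nabla_pb)_j.
\]
We have $|1-\sqrt M\theta'|\le|y|/(\ell\sqrt M)$ and $|1-\Cov_{\pi_\theta}(F,b)|\lesssim|\theta|\|b\|_0$. The terms of the last sum are odd in $p_j$, hence orthogonal. This proves \eqref{eq:eps}. For \eqref{eq:Eg}, apply $S\preceq\gamma\Dv$ to $g$, apply \eqref{eq:S} to the sum in \eqref{eq:eps}, and apply $S(n)\ge\gamma$ to $\varepsilon$.
\end{proof}

Below, $\zeta:\R\to[0,1]$ is a fixed smooth function, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For one-dimensional potentials we use the area formula $dq\,dp=dE\,dt$, where $E$ is the energy and $t$ is time along an orbit.

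\subsection{When Partial Refreshment Wins}
Here each latent variable lives in a fixed double well, and it interacts with $y$ only near the top of the barrier.

\begin{theorem}[The exponent $3/2$ is sharp]\label{thm:damp}
For every large $N$ and every $M\ge N^5$, there is a smooth potential on $\R^{M+1}$ with $L\asymp1$ and $\kappa\asymp N^2$ such that:
\begin{enumerate}
\item[(a)] Every damped sampler with $\gamma=1/N$ has $\trel\lesssim N$. Hence $\td\asymp N$.
\item[(b)] $\tr\gtrsim N^{3/2}/\sqrt{\log N}$.
\item[(c)] Consider fully refreshed HMC whose integration times are independent copies of an arbitrary random variable $T\ge0$. If $K$ steps of its position chain have norm at most $1/2$ on $L^2_0$, then $K\,\E T\gtrsim N^{3/2}/\sqrt{\log N}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $n=1$ and $\ell=N^{-1/4}$. Fix an even smooth $V$ that equals $-q^2/2$ on $[-1,1]$, equals $q^2/2$ for large $|q|$, and has exactly one critical point in $(0,\infty)$. Fix a nonzero $\beta\ge0$ in $C_c^\infty((1,4))$, and set
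\[
F(q)=2q\,\beta''(q^2/\ell^2)\,\mathbf 1_{q>0}.
\]
Then \eqref{eq:bath} holds. The function
\[
\Gamma(\xi)=2\int_0^\infty\beta(s^2-\xi)\,ds=\int_{t>-\xi}\frac{\beta(t)}{\sqrt{\xi+t}}\,dt
\]
is smooth and vanishes on a neighborhood of $(-\infty,-4]$. Its first three derivatives are $O(\xi^{-3/2})$ at $+\infty$, so they lie in $L^2(\R)$.

\emph{Proof of (a).} Define
\[
\chi(q,p)=2\zeta(q)\,\mathbf 1_{q>0}\int_0^p\beta''\Big(\frac{q^2-p^2+s^2}{\ell^2}\Big)\,ds.
\]
It is odd in $p$, and it is smooth because it vanishes for $q\le\ell$. For $q\ge2\ell$ the integrand vanishes when $|s|\ge|p|$, so
\[
\chi=\ell\,\zeta(q)\sgn(p)\,\Gamma''(\xi),\qquad\xi=(p^2-q^2)/\ell^2.
\]
On $|q|\le1$ we have $A_0=p\partial_q+q\partial_p$, which annihilates $q^2-p^2$. Therefore
\[
A_0\chi=F+\ell\,\zeta'(q)|p|\,\Gamma''(\xi)=F+\partial_pY,\qquad Y=\tfrac12\ell^3\zeta'(q)\sgn(p)\,\Gamma'(\xi).
\]
On the support of $Y$ we have $p^2\ge\frac14-4\ell^2\gtrsim1$, so $Y$ is smooth. Thus $F-A_0\chi=\partial_p^*Y+h$ with $h=-pY$.

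For $\Theta\in L^2(\R)$ and fixed $m\ge1$, the substitution $|p|\,dp=\frac12\ell^2d\xi$ gives
\[
\int_0^1\!\!\int_\R|p|^m\,\Theta(\xi)^2e^{-p^2/2}\,dp\,dq\lesssim\ell^2\|\Theta\|_{L^2(\R)}^2.
\]
It follows that $\|Y\|_0+\|h\|_0\lesssim\ell^4=N^{-1}$ and $\|\partial_p^*Y\|_0\lesssim\ell^2=N^{-1/2}$. On $\{q\ge2\ell\}$, it also shows that $\partial_p\chi=2\ell^{-1}\zeta(q)|p|\Gamma'''(\xi)$ has norm $\lesssim1$. For $\ell\le q\le2\ell$,
\[
\partial_p\chi=2\beta''(q^2/\ell^2)-\frac{4p}{\ell^2}\int_0^p\beta'''\Big(\frac{q^2-p^2+s^2}{\ell^2}\Big)\,ds.
\]
The integrand vanishes unless $p^2-s^2\le3\ell^2$, which confines $s$ to an interval of length at most $3\ell^2/|p|$. So $\partial_p\chi$ is bounded there. By the Gaussian Poincar\'e inequality, $\|\chi\|_0\le\|\partial_p\chi\|_0\lesssim1$. Lemma~\ref{lem:fast}(ii) proves (a).

\emph{The conserved quantity.} Since $\Gamma(-1)>0$ and $\Gamma$ vanishes near $-4$, there is $\Theta\in C_c^\infty((-4,-1))$ with $\int\Theta\Gamma''=1$. Put $H=V(q)+p^2/2$ and $\tilde b=e^H\Theta(2H/\ell^2)$, so that $A_0\tilde b=0$. Substituting $q^2=\ell^2t$ and $p=\ell s$ gives
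\[
\iint F\tilde b\,e^{-H}dq\,dp=\ell^3\iint\beta''(t)\,\Theta(s^2-t)\,dt\,ds=\ell^3\int\Theta\Gamma''=\ell^3.
\]
Orbits with energy in $[-2\ell^2,-\ell^2/2]$ have period $\lesssim\log N$, so the support of $\tilde b$ has area $\lesssim\ell^2\log N$. As $|\E_0F|\lesssim\ell^2$, we obtain $\Cov_{\pi_0}(F,\tilde b)\asymp\ell^3$. Let $b$ be $\tilde b$ divided by this covariance, and put $\sigma=\sqrt{N\log N}$. Then $\|b\|_0\lesssim\sigma$ and $\|\partial_pb\|_0\lesssim\sqrt N\sigma$. Lemma~\ref{lem:slow} gives $g=y+k$ with
\begin{equation}\label{eq:trap}
\|k\|\lesssim\sigma,\qquad\|Ag\|\lesssim N^{3/2}\sigma/\sqrt M\le\sigma/N.
\end{equation}

\emph{Proof of (b).} If $\sigma/N^2\le\nu\le1/\sigma$, then $\mathcal E(g)\le\nu\|k\|^2+\|Ag\|^2/\nu\lesssim\sigma$. Lemma~\ref{lem:test} gives $\trel\gtrsim N^2/\sigma$. For every other $\nu$, the same bound follows from \eqref{eq:trivial}.

\emph{Proof of (c).} For every $t\ge0$, the norm $\|U_ty-y\|$ is at most each of $t$, $2N$ and $2\|k\|+t\|Ag\|$. Hence
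\[
\|U_ty-y\|^2\le2t\big(\|k\|+N\|Ag\|\big)\lesssim t\sigma.
\]
The position kernel $Q=\E[\Pi U_T\Pi]$ is self-adjoint by time reversal, and
\[
1-\|Q\|_{L_0^2\to L_0^2}\le\frac{\langle y,(I-Q)y\rangle}{N^2}=\frac{\E\|U_Ty-y\|^2}{2N^2}\lesssim\frac{\sigma\,\E T}{N^2}.
\]
The claim follows from $\|Q^K\|=\|Q\|^K\ge1-K(1-\|Q\|)$.
\end{proof}

\begin{remark}
Choosing the integration time from the trajectory, as the No-U-Turn sampler \cite{nuts} does, cannot close the gap. Take $M=N^{13}$, so that $\|Ag\|\le N^{-4}$ by \eqref{eq:trap}. After each full refreshment, let $T\in[-N^2,N^2]$ be chosen by any fixed rule whose position chain is reversible for the target. Put $\lambda=C\sqrt{\log N}$ with $C$ large. Outside an event of probability $O(N^{-4})$, a stationary trajectory on $[-N^2,N^2]$ satisfies
\[
\int|Ag|\,dt\le1,\qquad\int(|w|-\lambda)_+\,dt\le1,\qquad|k|\le\lambda\sigma\ \text{ at integer times}.
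\]
These follow from the Chebyshev, Markov and Bernstein inequalities, the last using $\|b\|_\infty\lesssim N$. They imply $|y_T-y_0|\lesssim\lambda\min\{1+|T|,\sigma\}$. By Cauchy--Schwarz, the exceptional event contributes $O(1)$ to $\E|y_T-y_0|^2$. Thus $\E|y_T-y_0|^2\lesssim\lambda^2\sigma(1+\E|T|)$, and the argument for (c) gives $K(1+\E|T|)\gtrsim(N/\log N)^{3/2}$.
\end{remark}

\subsection{When Randomized Integration Time Wins}
We now take a symmetric well and an odd coupling. The force on $y$ then cancels over each latent period, and small refreshments spoil the cancellation.

Let $V_*$ be a smooth even potential on $\R$ that increases to infinity on $[0,\infty)$. Let $F_*$ be smooth, bounded and odd, and put $H=V_*+p^2/2$. On a regular energy level $E$, the flow maps $(q,p)$ to $(-q,-p)$ after the half period $T(E)$. On such levels, define
\begin{equation}\label{eq:chi}
\chi_*(q,p)=-\frac12\int_0^{T(H)}F_*(q_t)\,dt,\qquad\text{so that}\quad A_0\chi_*=F_*.
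\end{equation}
This function is smooth there, and it is odd in $p$ by time reversal. For smooth $\rho$ and $\Theta\in C_c^\infty(\R)$, put $b_*=\rho(q)e^H\Theta'(H)$ and $X_*=-\rho'(q)e^H\Theta(H)$. Then
\begin{equation}\label{eq:b}
A_0b_*=p\rho'(q)e^H\Theta'(H)=\partial_p^*X_*,\qquad\iint F_*b_*e^{-H}dq\,dp=\int\Theta'(E)\oint_{H=E}F_*\rho\,dt\,dE.
\end{equation}

\begin{theorem}[The exponent $2$ is sharp]\label{thm:rand}
For every large $N$ there are two smooth potentials, each with $L\asymp1$, $\kappa\asymp N^2$ and $\tr\asymp N$, such that:
\begin{enumerate}
\item[(a)] The first has dimension $N^{O(1)}$ and $\td\gtrsim N^{5/3}$.
\item[(b)] The second has $\td\gtrsim N^2/\log^3N$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (a)]
Take $n=\ell=1$. Let $V=V_*$ equal $q^2/2$ near $0$ and near infinity, and $1+(q-1)^5$ on $[1/2,3/2]$, with no positive critical point other than $1$. Let $F=F_*$ equal $1$ on $[1/2,\infty)$. Rescaling $q-1$ by $|E-1|^{1/5}$ in the period integral gives, for some $c_0>0$,
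\begin{equation}\label{eq:period}
T(E)\lesssim1+|E-1|^{-3/10},\qquad\oint_{H=E}F^2\,dt=c_0(1-E)^{-3/10}+O(1)\quad\text{as }E\uparrow1.
\end{equation}
In particular, $\|\chi_*\|_0^2\lesssim\int T(E)^3e^{-E}dE\lesssim1$.

Put $\epsilon=N^{-3}$, and let
\[
\chi=\chi_*\,\zeta(\epsilon H)\big(1-\zeta(H/\epsilon)\big)\big(1-\zeta(|H-1|/\epsilon)\big).
\]
The cutoffs are conserved by the flow, so $\|F-A_0\chi\|_0^2\lesssim\epsilon^{7/10}\le N^{-2}$.

We also need $|\partial_p\chi|\le N^{O(1)}$. On the support of $\chi$, the Hamiltonian vector field $\Xi$ satisfies $\epsilon\lesssim|\Xi|\lesssim1/\epsilon$. In the moving basis $(\Xi,\nabla H/|\Xi|^2)$, the linearized flow is a shear whose rate is $O(|\Xi|^{-2})$. Hence $\|D\Phi_t\|\le N^{O(1)}$ for $0\le t\le T(H)$. Differentiating $\Phi_{T(H(q,p))}(q,p)=-(q,p)$ gives the same bound for $|T'|$, and \eqref{eq:chi} then gives it for $\partial_p\chi$. Lemma~\ref{lem:fast}(i) yields $\tr\lesssim N$ when $M$ is a sufficiently large fixed power of $N$.

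Now consider a damped sampler with $N^{-2}\le\gamma\le\gamma_0$, where $\gamma_0$ is a small constant. Put $\delta=\sqrt\gamma$. In \eqref{eq:b}, take $\rho=F$ and $\Theta(E)=\delta\,\Theta_0((E-1)/\delta)$, with a fixed nonzero $\Theta_0\ge0$ in $C_c^\infty((-2,-1))$. Integration by parts shows that $\int\Theta_0'(\xi)|\xi|^{-3/10}d\xi\ne0$. Since $\E_0F=0$, \eqref{eq:period} gives $|\Cov_{\pi_0}(F,b_*)|\asymp\delta^{7/10}$.

The support of $b_*$ lies in an energy window of width $\delta$. On each orbit in this window, both $\oint p^2dt$ and the time spent in the support of $\rho'$ are bounded. Therefore
\[
\|\partial_pb_*\|_0^2\lesssim\delta^{-1},\qquad\|A_0b_*\|_0^2\lesssim\delta,\qquad\|X_*\|_0^2\lesssim\delta^3.
\]
Divide $b_*$ by its covariance with $F$. If $M$ is a sufficiently large fixed power of $N$, then \eqref{eq:eps} gives $\|\varepsilon\|\le1/N$ for all these $\gamma$. By \eqref{eq:Eg}, $\mathcal E(g)\lesssim\delta^{1-7/5}=\gamma^{-1/5}$. Lemma~\ref{lem:test} now gives
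\[
\trel\gtrsim\max\{N^2\gamma^{1/5},1/\gamma\}\ge N^{5/3}.
\]
For $\gamma\notin[N^{-2},\gamma_0]$, \eqref{eq:trivial} gives $\trel\gtrsim N^2$.
\end{proof}

\begin{proof}[Proof of (b)]
We place the coupling on a high, gently sloping shelf. Put $q_0=4N$ and $\omega(q)=\min\{q,1+(q_0-q)_+\}$. By smoothing the corners of $\omega$, choose $V_*$ with
\[
V_*(0)=0,\qquad|V_*''|\lesssim1,\qquad\omega/2\le V_*'\le2\omega\ \text{ on }[0,\infty),\qquad V_*'=1\ \text{ on }[q_0,\infty).
\]
Then $\int e^{-V_*}\asymp1$, and $\int_q^\infty e^{-V_*}\lesssim e^{-V_*(q)}$ for $q\ge0$. By Cheeger's inequality, the Poincar\'e constant is $\lesssim1$. Put $E_0=V_*(q_0)\asymp N^2$. For $0\le q\le q_0-1$ we have $E_0-V_*(q)\asymp(q_0-q)^2$. Hence
\begin{equation}\label{eq:shelf}
T(E)\lesssim\log N+\sqrt{E-E_0}\qquad(E\ge E_0).
\end{equation}
For $q\ge0$ let $F_*(q)=\beta(q-q_0)$, where $0\le\beta\le1$ is a fixed nonzero function in $C_c^\infty((1,2))$. An orbit spends bounded time per period in the support of $F_*$. So $\chi_*$ is bounded, and it vanishes for $H\le E_0+1$.

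\emph{The latent variable.} The shelf is rarely visited, so we group $n=\lceil e^{E_0}\rceil$ particles into one latent variable, with $V(q)=\sum_{i=1}^nV_*(q^i)$. The one-particle law, multiplied by $n$, has density $\asymp e^{E_0-H}$.

Let $0\le\alpha\le1$ be an even smooth function with $|\alpha'|+|\alpha''|\lesssim1$, equal to $1$ on the support of $F_*$ and to $0$ on $[-q_0,q_0]$. Set
\[
m=8\log N,\qquad\Sigma=\sum_i\alpha(q^i)^2,\qquad\tilde F=\frac1m\sum_iF_*(q^i),\qquad F=\zeta(\Sigma/m)\,\tilde F.
\]
On $\{\Sigma\le m\}$, at most $m$ coordinates lie in the support of $F_*$. Also $|\nabla\Sigma|^2\lesssim\Sigma$ and $\|\nabla^2\Sigma\|_{\rm op}\lesssim1$. Thus \eqref{eq:bath} holds with $\ell=1$. Since $\E_0\Sigma\lesssim1$, independence gives $\E_0e^\Sigma\lesssim1$. Hence
\[
\|F-\tilde F\|_0^2\le\E_0\big[\Sigma^2\mathbf 1_{\Sigma>m/2}\big]\lesssim e^{-m/4}=N^{-2}.
\]

\emph{RHMC is fast.} Let $\chi=m^{-1}\sum_i(\zeta(\epsilon H)\chi_*)(q^i,p^i)$, with $\epsilon>0$ so small that $\|\tilde F-A_0\chi\|_0\le1/N$. This function is smooth with bounded gradient. By \eqref{eq:shelf},
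\[
\|\chi\|_0^2\lesssim m^{-2}\int_{E_0}^\infty T(E)e^{E_0-E}dE\lesssim1.
\]
Lemma~\ref{lem:fast}(i) gives $\tr\lesssim N$ for all sufficiently large $M$.

\emph{Damped samplers are slow.} By \eqref{eq:trivial}, we may assume that $D=\gamma^{-1/2}\in[1,N]$. In \eqref{eq:b}, let $\rho$ increase from $0$ to $1$ on $[q_0-2D,q_0-D]$, with $|\rho'|\lesssim1/D$. The function
\[
J(\xi)=\oint_{H=E_0+\xi}F_*\rho\,dt=\sqrt2\int_{s<\xi}\frac{\beta(s)}{\sqrt{\xi-s}}\,ds
\]
depends on neither $N$ nor $D$, and it is not constant on $(0,3)$. Fix $\Theta_0\in C_c^\infty((0,3))$ with $\int\Theta_0'J=1$, and take $\Theta(E)=e^{-E_0}\Theta_0(E-E_0)$.

The support of $b_*$ has area $\lesssim\log N$, and $|p|\lesssim D$ on it. Where also $\rho'\ne0$, we have $|p|\asymp D$, so that part has area $\lesssim1$. The same is true of the support of $X_*$. For $\tilde b=\sum_ib_*(q^i,p^i)$ and $\tilde X=(X_*(q^i,p^i))_i$, it follows that $A_0\tilde b=\nabla_p^*\tilde X$ and
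\[
\|\tilde b\|_0\lesssim\log N,\qquad\|\nabla_p\tilde b\|_0^2\lesssim D^2\log N,\qquad\|A_0\tilde b\|_0^2\lesssim1,\qquad\|\tilde X\|_0^2\lesssim D^{-2}.
\]
By \eqref{eq:b}, $\Cov_{\pi_0}(\tilde F,\tilde b)\asymp1/m$. The same holds for $F$, since $\|F-\tilde F\|_0\lesssim1/N$. Divide $\tilde b$ by this covariance, and take $M$ so large that $\|\varepsilon\|\le1/N$ for all $D\in[1,N]$. Then \eqref{eq:Eg} gives $\mathcal E(g)\lesssim m^2\log N$, and Lemma~\ref{lem:test} gives $\trel\gtrsim N^2/\log^3N$.
\end{proof}

\section{Discussion}
Without convexity, the dissipation does not determine the efficiency of a Hamiltonian sampler. Consider the level $\gamma=1/N\asymp\sqrt\mu$ singled out in \cite{jiang}. On the target of Theorem~\ref{thm:rand}(b), RHMC relaxes in time $\sqrt\kappa$ at this level, while damped samplers need $\kappa$ up to logarithms. On the target of Theorem~\ref{thm:damp} the roles are reversed, since \eqref{eq:trap} gives $\mathcal E(g)\lesssim\log N$ at $\nu=1/N$. The asymmetry appears after retuning. Whenever damping achieves $\sqrt\kappa$, some clock rate brings RHMC to $\kappa^{3/4}$ or better. When RHMC achieves $\sqrt\kappa$, every constant friction can still need nearly $\kappa$.

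Three questions remain. The example for the exponent $2$ has at least exponential dimension, and in polynomial dimension we only place the best exponent in $[5/3,2]$. Theorem~\ref{thm:damp}(c) does not cover ordered schedules of unequal times, such as the Chebyshev times of \cite{cheb}. Finally, all our statements concern the exact flow. The errors of a numerical integrator also perturb the latent energies, and they may act like a small partial refreshment.

\begin{thebibliography}{99}
\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{bg} M. Betancourt and M. Girolami. Hamiltonian Monte Carlo for hierarchical models. arXiv:1312.0906, 2013.
\bibitem{rhmc} N. Bou-Rabee and J. M. Sanz-Serna. Randomized Hamiltonian Monte Carlo. \emph{Ann. Appl. Probab.}, 27:2159--2194, 2017.
\bibitem{clw} Y. Cao, J. Lu, and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.}, 247, 2023.
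\bibitem{diperna} R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.}, 98:511--547, 1989.
\bibitem{dms} J. Dolbeault, C. Mouhot, and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.}, 367:3807--3828, 2015.
\bibitem{duane} S. Duane, A. D. Kennedy, B. J. Pendleton, and D. Roweth. Hybrid Monte Carlo. \emph{Phys. Lett. B}, 195:216--222, 1987.
\bibitem{lifts} A. Eberle and F. L\"orler. Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041, 2024.
\bibitem{fp} A. Fannjiang and G. Papanicolaou. Convection enhanced diffusion for periodic flows. \emph{SIAM J. Appl. Math.}, 54:333--408, 1994.
\bibitem{gao} J. Gao. Quantum union bounds for sequential projective measurements. \emph{Phys. Rev. A}, 92:052331, 2015.
\bibitem{gouraud} N. Gouraud, P. Le Bris, A. Majka, and P. Monmarch\'e. HMC and underdamped Langevin united in the unadjusted convex smooth case. arXiv:2202.00977, 2022.
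\bibitem{hanggi} P. H\"anggi, P. Talkner, and M. Borkovec. Reaction-rate theory: fifty years after Kramers. \emph{Rev. Mod. Phys.}, 62:251--341, 1990.
\bibitem{hn} B. Helffer and F. Nier. \emph{Hypoelliptic Estimates and Spectral Theory for Fokker--Planck Operators and Witten Laplacians}. Springer, 2005.
\bibitem{nuts} M. D. Hoffman and A. Gelman. The No-U-Turn sampler: adaptively setting path lengths in Hamiltonian Monte Carlo. \emph{J. Mach. Learn. Res.}, 15:1593--1623, 2014.
\bibitem{horowitz} A. M. Horowitz. A generalized guided Monte Carlo algorithm. \emph{Phys. Lett. B}, 268:247--252, 1991.
\bibitem{jiang} Q. Jiang. On the dissipation of ideal Hamiltonian Monte Carlo sampler. arXiv preprint, 2022.
\bibitem{kennedy} A. D. Kennedy and B. Pendleton. Cost of the generalised hybrid Monte Carlo algorithm for free field theory. \emph{Nucl. Phys. B}, 607:456--510, 2001.
\bibitem{lu} J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.
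\bibitem{luwang} J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.}, 32, 2022.
\bibitem{mackenzie} P. B. Mackenzie. An improved hybrid Monte Carlo method. \emph{Phys. Lett. B}, 226:369--371, 1989.
\bibitem{mazur} P. Mazur. Non-ergodicity of phase functions in certain systems. \emph{Physica}, 43:533--545, 1969.
\bibitem{mitra} S. Mitra, V. Srinivasan, X. Wang, and A. Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902, 2026.
\bibitem{mw} P. Monmarch\'e and L. Wang. On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. arXiv:2606.26086, 2026.
\bibitem{neal} R. M. Neal. MCMC using Hamiltonian dynamics. In \emph{Handbook of Markov Chain Monte Carlo}, 2011.
\bibitem{malt} L. Riou-Durand and J. Vogrinc. Metropolis adjusted Langevin trajectories: a robust alternative to Hamiltonian Monte Carlo. arXiv:2202.13230, 2022.
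\bibitem{cheb} J.-K. Wang and A. Wibisono. Accelerating Hamiltonian Monte Carlo via Chebyshev integration time. arXiv:2207.02189, 2022.
\bibitem{wei} D. Wei. Diffusion and mixing in fluid flow via the resolvent estimate. \emph{Sci. China Math.}, 64:507--518, 2021.
\bibitem{zwanzig} R. Zwanzig. Nonlinear generalized Langevin equations. \emph{J. Stat. Phys.}, 9:215--220, 1973.
\end{thebibliography}
\end{document}
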